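# Optimal Time and Minimum Space-Time Product for Reversing a Sequence when Space Is Counted in Bits

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the cost of printing in reverse order a sequence $u_{i+1}=f(u_i)$ of $p+1$ distinct words of $w$ bits, where $f$ is a black box and time is the number of calls to $f$. For programs that keep whole words in registers, Grimm, Pottier and Rostaing-Schmidt showed that the least space-time product is asymptotic to $\frac14wp(\log_2p)^2$. We determine it for all randomized algorithms, however they encode their memory. If $(\log_2p)/w\to\gamma\in[0,1]$, it is asymptotic to $\kappa(\gamma)wp(\log_2p)^2$, where $\kappa$ is explicit, $\kappa(0)=1/4$, and $\kappa(\gamma)\le(1-\gamma/2)/4$. Binomial checkpointing can therefore be beaten when $w=O(\log p)$. We also find the asymptotically optimal time for every space of order $w\log p$. Finally, when $w/\log p\to\infty$, we prove that the constant $1/4$ holds even for quantum algorithms.

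**Key-words:** Checkpointing, hash chains, space-time trade-offs, quantum query complexity

## 1 Introduction

This article deals with the trade-off between storage and recomputation when a sequence $u_{i+1}=f(u_i)$ of length $p$ is read backwards, as in reverse automatic differentiation and in hash chain traversal. Griewank [Griewank1992] introduced the binomial strategy. Grimm, Pottier and Rostaing-Schmidt [Grimm1996] proved it optimal among straight-line programs with $r$ registers, the least time being

$$T(r,p)=k(p+1)-\binom{r+k}{r+1},\quad\text{where }\binom{r+k-1}{r}\le p+1\le\binom{r+k}{r}.\tag{1}$$

They deduced that the minimum of $(r+1)T$ is asymptotic to $\frac14p(\log_2p)^2$. The same bound was found for hash chains [Coppersmith2002], where it serves as the benchmark [Schoenmakers2016].

These results assume that memory holds whole terms of the sequence. For classical algorithms, the method of [Dwork2005, Dziembowski2011, Alwen2015] removes such an assumption at a loss of $O(\log p)$ bits per register. It thus gives the constant $1/4$ when the word length $w$ is much larger than $\log p$, and we claim no novelty for that case. It does not determine the constant when $w=O(\log p)$. For quantum algorithms, iterating a random function is known to be sequential [Chung2021, Blocki2021], while [Blocki2022] notes that there are obstacles to extending the classical memory argument.

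In the first part of this article we find the constant for randomized algorithms and every limiting ratio $\gamma$ of $\log_2p$ to $w$. Throughout, $f$ is a black box, the terms are distinct, and only calls to $f$ cost time. We show that a checkpoint serving an interval of $n$ terms is worth about $w-\log_2n$ bits. An algorithm achieves this by placing checkpoints at distinguished points, an idea from cryptanalysis due to Rivest (see [Denning1982]). The main work is to prove that no encoding does better. This gives the asymptotically optimal time for space of order $w\log p$ (Theorem 1) and the minimum space-time product (Theorem 2). The constant falls from $1/4$ at $\gamma=0$ to at most $1/8$ at $\gamma=1$.

We then turn to quantum algorithms. We show that (1) remains exactly optimal for sufficiently long words (Theorem 3), and that the constant $1/4$ holds as soon as $w/\log p\to\infty$ (Theorem 4). By the first part, this last hypothesis cannot be weakened. We end with some open questions.

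## 2 Optimal Strategy with a Fixed Number of Bits

### 2.1 Model of Algorithms

Logarithms are in base 2. Put $\ell=\log p$ and $N=2^w>p$. An input is a map $f:\{0,1\}^w\to\{0,1\}^w$ and a word $u_0$ such that $u_0,\dots,u_p$ are distinct.

**Definition 1** *An inversion with space $S$ and time $T$ is a randomized algorithm that runs in rounds $h=p,\dots,1$, as follows.*

- *During round $h$ it may read $u_0$ and $h$, call $f$, and compute with unlimited workspace.*
- *At the end of the round it erases all but $S$ bits, and prints the first $w$ of these.*
- *It never makes more than $T$ calls in all.*
- *On every input it prints $u_p,\dots,u_1$ with probability at least $2/3$.*

A straight-line program with $r$ registers is an inversion with $S=rw$. The unlimited workspace only strengthens the lower bounds, since our algorithm respects its space bound at every call. We write

$$\rho=S/w\ge1,\qquad W=T/p.$$

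In all of Section 2, $p\to\infty$ and $\ell/w\to\gamma\in[0,1]$.

We use the binomial strategy in the following form [Griewank1992]: *a sequence of at most $\binom{r+k}{r}$ terms, the first of which is given, can be reversed with $r$ registers so that each step is evaluated at most $k$ times.*

Let $H$ be the binary entropy. We use the standard inequalities

$$\log\binom{r+k}{r}\le(r+k)H\Big(\frac r{r+k}\Big),\qquad H(y)\le2\sqrt{y(1-y)}.\tag{2}$$

The first is tight up to $O(\log(r+k))$. For the second, see [Lin1991].

For $\alpha>0$, let $\chi(\alpha)$ be the positive root of $2^{-\alpha/\chi}+2^{-1/\chi}=1$. This is Shannon's cost per bit for two symbols of costs $\alpha$ and $1$ [Shannon1948]. Gibbs' inequality gives

$$\chi(\alpha)=\min_{0<y<1}\frac{\alpha y+1-y}{H(y)}.\tag{3}$$

Thus $\chi$ is smooth, increasing and concave. It tends to $0$ at $0$ and is $o(\alpha)$ at infinity. By (2) and (3), $\sqrt\alpha\le\chi(\alpha)\le(1+\alpha)/2$. Our results are expressed through

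$$\Phi_\gamma(\theta)=\int_0^1\chi\big(\theta(1-\gamma x)\big)\,dx\qquad(\theta>0).$$

This function is concave. It is differentiable by dominated convergence, because $0\le\alpha\chi'(\alpha)\le\chi(\alpha)$.

### 2.2 Inversions with Short Registers

**Lemma 1** *For every $\theta>0$ there are inversions with $\theta\rho+W\le(\Phi_\gamma(\theta)+o(1))\ell$.*

**proof** Fix an integer $m$ and put $\beta=\lfloor\ell/m\rfloor$. Implied constants may depend on $m$ and $\theta$. Draw and store a uniformly random affine bijection $\pi$ of the field with $N$ elements.

For $0\le j<m$, call an index $i\ge1$ a *$j$-mark* if $\pi(u_i)$ begins with $j\beta$ zeros. The word at such a mark can be stored in $w-j\beta$ bits. By convention, $0$ is a $j$-mark for every $j\le m$, and is the only $m$-mark. A *$j$-segment* runs from a $j$-mark to just before the next one, or to $p$ if there is none.

Let $y_j$ attain the minimum in (3) for $\alpha_j=\theta(1-\gamma j/m)$, and put

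$$r_j=\Big\lceil\frac{(\beta+\sqrt\ell)\,y_j}{H(y_j)}\Big\rceil,\qquad k_j=\Big\lceil\frac{(\beta+\sqrt\ell)(1-y_j)}{H(y_j)}\Big\rceil.$$

Then $\binom{r_j+k_j}{r_j}\ge\ell^22^\beta$ for large $p$.

Given the first word and the length of a $(j+1)$-segment, we reverse it as follows.

1. Sweep it once, to count its $j$-marks and find the length of its last $j$-segment.
2. Apply the binomial strategy to its $j$-marks, with $r_j$ registers of $w-j\beta$ bits and the least possible $k$. One step iterates $f$ until the next $j$-mark.
3. When that strategy would print a mark, find the length of its $j$-segment, by a sweep unless it is the last one, and reverse that segment recursively.

A $0$-segment is a single word, which is printed. Besides its registers, each level keeps $O(1)$ words and $O(1)$ counters of $O(\ell)$ bits. These determine its next instruction. Hence

$$S\le\sum_{j<m}r_j(w-j\beta)+O(w).$$

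Call a $(j+1)$-segment *crowded* if it has more than $\ell^22^\beta$ $j$-marks. At level $j$, a segment that is not crowded costs at most $k_j+2$ calls per index. A crowded one costs $O(\ell)$ calls per index, since $r_j=\Theta(\ell)$ and $\binom{r_j+k}{r_j}\ge(k/r_j)^{r_j}$.

Fix an index $i$ and let $\Delta=\ell2^{(j+1)\beta}$. The map $\pi$ sends two distinct words to a uniform pair of distinct words. So, for $j<m-1$, the number of $(j+1)$-marks among $\Delta$ given positive indices has mean $\ell$ and variance at most $\ell$. By Chebyshev's inequality, the $(j+1)$-segment of $i$ lies within distance $\Delta$ of $i$, except with probability $2/\ell$. For $j=m-1$ this always holds, since $\Delta\ge p$ for large $p$. The expected number of $j$-marks within that distance is at most $4\ell2^\beta$. Therefore $i$ lies in a crowded segment with probability at most $6/\ell$.

With probability $1-o(1)$, the crowded segments of all levels thus have total length at most $p/\sqrt\ell$. The number of calls is then at most $p\sum k_j+o(p\ell)$, and we abort any run that would exceed this bound. We obtain

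$$\theta\rho+W\le\Big(\frac1m\sum_{j<m}\chi(\alpha_j)+o(1)\Big)\ell.$$

It remains to let $m$ tend to infinity slowly enough. QED.

### 2.3 Example

Take $w=2\ell$ and $m=2$, with $r_j$ and $k_j$ all close to $\ell/4$. The inner registers have $w$ bits and the outer ones have about $3w/4$ bits. Then $S\sim\frac7{16}w\ell$ and $T\sim\frac12p\ell$. The product is asymptotic to $\frac7{32}wp\ell^2$, against $\frac8{32}wp\ell^2$ for the best straight-line program. With many levels and $r_j=k_j$, the constant tends to $3/16$. Lemma 1 refines this by using more registers at the levels where they are shorter.

### 2.4 The Trees of an Arbitrary Inversion

We now recover a divide and conquer structure from any correct run. Regard each print as an extra call at the printed word. Its answer is ignored, and it is not counted in $T$. Let $t_h$ be the moment of the print that ends round $h$. A call at $u_i$ has *index* $i$. For $0\le a\le q\le b\le p$, define:

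- $X(a,q,b)$, the number of calls with index in $[a,q)$ made in the rounds $h\in[q,b)$;
- $Y(a,b)$, the number of calls whose index $i$ and round $h$ satisfy $a\le i<h<b$.

Neither counts the prints. For $a<q\le b$ we have

$$Y(a,b)\ge Y(a,q-1)+X(a,q-1,b)+Y(q,b),\tag{4}$$

because the terms on the right count disjoint sets of the calls counted on the left.

Fix $0<\delta<1$. Cut $[1,p]$ into intervals of $n_0=\lfloor p^{1-\delta}\rfloor$ indices, dropping the remainder. Each interval is the root of a binary tree. For a node $[a,b]$ with $a<b$, take the least $q\in(a,b]$ such that

$$X(a,q,b)<(1-1/\ell)(q-a).\tag{5}$$

It exists, since $X(a,b,b)=0$. The left child is $[a,q-1]$ and the right child is $[q,b]$. The *size* of the node is $b-a+1$. The leaves are single indices, and there are $(1-o(1))p$ of them.

We shall charge left turns to time and right turns to space. The second charge rests on the difficulty of moving backwards along a random cycle.

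**Lemma 2** *Let $i\mapsto u_i$ be a uniformly random bijection from $\mathbb Z/N$ to the words, and let $f(u_i)=u_{i+1}$. Fix $h$ and $s_1<\dots<s_c\le N/4$. Consider a deterministic procedure whose only access to $u$ is by calls to $f$, and which names an integer $i_j$ just before its $s_j$th call. Consider the event that*

$$h>i_1>\dots>i_c\ge h-N/4$$

*and that, for every $j$, the $s_j$th call is the first call at $u_{i_j}$. This event has probability at most $(2/N)^c$.*

**proof** Condition on the first $s_j-1$ calls and their answers. They determine $i_1,\dots,i_j$ and the next argument $x$. We may assume that these integers satisfy the required inequalities and that $x$ has not been called before. Condition also on the words $u_i$ with $i_j<i\le h$. The requirements for $1,\dots,j-1$ are now decided.

The known values of $f$ partition the words into more than $3N/4$ directed paths, single words included. The word $x$ ends its path. At most $N/4$ paths contain one of the $u_i$ with $i_j<i\le h$, and these paths occupy a known arc of the cycle. If $x$ ends one of them, its index lies in $(i_j,h+N/4]$, so $x\ne u_{i_j}$.

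The other paths, at least $N/2$ in number, fill the complementary arc in uniformly random order. If $x$ ends one of these, fix the order of the rest. The places where its path can be inserted are equally likely and give distinct indices to $x$. Hence $x=u_{i_j}$ with conditional probability at most $2/N$. Multiplying over $j$ proves the lemma. QED.

**Lemma 3** *Every inversion with $T\le p\ell^3$ has a correct run whose trees have the following properties.*

*(a) The mean number of left turns on the path to a leaf is at most $(1+o(1))(W+1)$.*

*(b) All but $o(p)$ leaves satisfy*

$$\sum(w-\log n)\le(1+o(1))(S+3w),$$

*where $n$ runs over the sizes of the nodes at which the path to the leaf turns right.*

**proof** Property (a) holds in every correct run. Indeed, the choice of $q$ gives $X(a,q-1,b)\ge(1-1/\ell)(q-1-a)$. Summing (4) over the internal nodes yields $(1-1/\ell)\sum(q-1-a)\le T$. There are fewer than $p$ such nodes, and $\sum(q-a)$ is the total number of left turns over all leaves.

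For (b), draw the input as in Lemma 2. Fix the coins so that the run is correct with probability at least $2/3$. Given $h$ and a string $\mu$ of $S+w$ bits, restart the algorithm just before $t_h$, using $\mu$ as its memory and its value of $u_0$. This is a procedure as in Lemma 2. Given also $d_1,\dots,d_c\ge0$, let it name

$$i_j=(\text{the round of its }s_j\text{th call})-d_j,$$

and let $I_{s,d}$ be the indicator of the event in that lemma. Put

$$Z_{h,\mu}=\sum_{c\ge0}\ \sum_{s,d}I_{s,d}\prod_{j=1}^c\frac{N}{4\ell^2s_j(d_j+1)},$$

where $1\le s_1<\dots<s_c\le p/4$ and $0\le d_j<p$. For large $p$ each harmonic sum is at most $\ell$. Lemma 2 therefore gives $\mathbb EZ_{h,\mu}\le\sum_c2^{-c}=2$. By Markov's inequality, with probability at least $1/2$,

$$\sum_{h,\mu}Z_{h,\mu}\le4p\,2^{S+w}\le2^{S+3w}.\tag{6}$$

Fix an input on which the run is correct and (6) holds.

Call $h$ *good* if, for every $1\le a<h$, at most $\ell^4(h-a)$ calls are made during $[t_h,t_a]$. To count the other indices, take the largest one $h$ and a witness $a$, remove $(a,h]$, and repeat on the indices at most $a$. Each call belongs to at most two of the time intervals so obtained. Hence at most $2(T+p)/\ell^4=o(p)$ indices are not good.

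Let $h$ be a good leaf, and let $\mu$ be the true memory at $t_h$ together with the true $u_0$. Consider a right turn on the path to $h$, at a node $[a,b]$ of size $n$ split at $q$. By (5), more than $(q-a)/\ell$ indices $i\in[a,q)$ are not called during $[t_h,t_q]$. Each of them is printed later. So its first call after $t_h$ occurs in a round $i+d\in[i,q)$, and has a number $s$ in the restarted procedure, with

$$d+1\le q-a,\qquad s\le\ell^4n\le p/4.$$

Summing over these indices, we get

$$\sum_i\frac N{4\ell^2s(d+1)}\ge\frac N{4\ell^7n}.$$

The intervals $[a,q)$ of the different right turns are disjoint, and they lie below $h$ within distance $n_0\le N/4$. Choose one such index in each interval. The first calls at the chosen indices occur in decreasing order of index. Every choice thus gives a distinct nonzero term of $Z_{h,\mu}$, and

$$Z_{h,\mu}\ge\prod_{\text{right turns}}\frac N{4\ell^7n}.$$

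Take logarithms and use (6). Since $w-\log n\ge\delta w$, the term $\log(4\ell^7)$ is negligible in comparison, and (b) follows. QED.

### 2.5 Optimal Time

**Lemma 4** *For every $\theta>0$, all inversions satisfy $\theta\rho+W\ge(\Phi_\gamma(\theta)-o(1))\ell$.*

**proof** We may assume $T\le p\ell^3$. Fix $\delta$ and take the run of Lemma 3. Put

$$\alpha(x)=\theta(1-x/w),\qquad\varphi(n)=\int_0^{\log n}\chi(\alpha(x))\,dx.$$

On $[0,\log n_0]$ we have $\theta\delta\le\alpha\le\theta$, so the integrand has Lipschitz constant $O(1/\ell)$.

Follow the path to a uniformly random leaf. At a node of size $n$, charge $1$ for a left turn and $\alpha(\log n)$ for a right turn. Suppose the right child has size $yn$. Since $y\log^2y$ is bounded on $(0,1)$, the expected decrease of $\varphi$ at this node is

$$\varphi(n)-y\varphi(yn)-(1-y)\varphi((1-y)n)\le\chi(\alpha(\log n))H(y)+O(1/\ell).$$

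The expected charge is $\alpha(\log n)y+1-y\ge\min(1,\theta\delta)$. By (3), the expected decrease is at most $1+O(1/\ell)$ times the expected charge.

Stop at the first node that is a leaf or contains no leaf satisfying Lemma 3(b). With probability $1-o(1)$ we stop at a leaf, where $\varphi=0$. The expected total decrease is therefore $(1-o(1))\varphi(n_0)$.

Lemma 3(a) bounds the expected charge for left turns. All turns except the last lie on the path to a leaf satisfying (b), so the right turns cost at most $(1+o(1))\theta(\rho+3)+\theta$. Hence

$$\theta\rho+W\ge(1-o(1))\varphi(n_0)-O(1).$$

Finally, $\varphi(n_0)/\ell$ tends to $\int_0^{1-\delta}\chi(\theta(1-\gamma x))\,dx$, and $\delta$ is arbitrary. QED.

**Theorem 1** *Suppose that $\ell/w\to\gamma\in[0,1]$ and $S\sim\sigma w\ell$, with $\sigma>0$ fixed. The least time of an inversion with space $S$ is asymptotic to $\tau_\gamma(\sigma)\,p\ell$, where*

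$$\tau_\gamma(\sigma)=\max_{\theta>0}\big(\Phi_\gamma(\theta)-\theta\sigma\big).$$

**proof** We have $\frac23\sqrt\theta\le\Phi_\gamma(\theta)\le\chi(\theta)$. The maximum is therefore positive and attained, at some $\theta$ with $\Phi_\gamma'(\theta)=\sigma$. Lemma 4 gives the lower bound.

Apply Lemma 1 with this $\theta$, and let $(\sigma',\tau')$ be a limit point of $(\rho/\ell,W/\ell)$. By Lemma 4, $\theta'\sigma'+\tau'\ge\Phi_\gamma(\theta')$ for all $\theta'>0$, with equality at $\theta'=\theta$. Thus $\sigma'=\Phi_\gamma'(\theta)=\sigma$ and $\tau'=\tau_\gamma(\sigma)$.

To stay within exactly $S$ bits, use this construction at values of $\sigma$ slightly below the given one. The function $\tau_\gamma$ is finite and convex on $(0,\infty)$, hence continuous. QED.

### 2.6 A Sharp Bound on the Space-Time Product

**Theorem 2** *Suppose that $\ell/w\to\gamma\in[0,1]$. The minimum of $ST$ over all inversions is asymptotic to $\kappa(\gamma)\,wp\ell^2$, where*

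$$\kappa(\gamma)=\inf_{\theta>0}\frac{\Phi_\gamma(\theta)^2}{4\theta}.$$

*Moreover,*

$$\frac14\Big(\int_0^1\sqrt{1-\gamma x}\,dx\Big)^2\le\kappa(\gamma)\le\frac14\Big(1-\frac\gamma2\Big).$$

*In particular $\kappa(0)=1/4$, $\kappa(\gamma)<1/4$ for $\gamma>0$, and $1/9\le\kappa(1)\le1/8$.*

**proof** The upper bound on the minimum follows from Lemma 1 and $4\theta\rho W\le(\theta\rho+W)^2$. The estimates of $\kappa$ follow from $\sqrt\alpha\le\chi(\alpha)\le(1+\alpha)/2$.

For the lower bound, note first that $T\ge p-1$. Otherwise, on the input of Lemma 2, the known path from $u_0$ stops before $u_p$. Given all the answers, the next word is uniform among at least $N-T-1\ge2$ possibilities, so the success probability is at most $1/2$.

Passing to a subsequence, we may assume that $\rho W=O(\ell^2)$ and $W/\rho\to\theta\in[0,\infty]$. If $0<\theta<\infty$, then $4\theta\rho W\sim(\theta\rho+W)^2$, and Lemma 4 concludes.

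Suppose that $\theta$ is $0$ or $\infty$, and apply Lemma 3 with $\delta=1/2$. All but $o(p)$ leaves have at most $r=\lceil9\rho\rceil$ right turns. At least half have at most $k=\lceil5W\rceil$ left turns. So some tree has at least $n_0/3$ leaves with both properties. By Pascal's rule, a binary tree has at most $\binom{r+k}r$ such leaves. But $r/k$ tends to $0$ or $\infty$, so the first inequality of (2) gives

$$\log\binom{r+k}r=o(\sqrt{rk})=o(\ell).$$

This contradicts $\log n_0\sim\ell/2$. QED.

## 3 Quantum Algorithms with Long Words

A *quantum inversion* is defined as in Definition 1, with arbitrary quantum operations, including measurements, and with calls $|x,y\rangle\mapsto|x,y\oplus f(x)\rangle$. At the end of a round it discards all but $S$ qubits, then measures and prints the first $w$.

We can no longer select one run, because runs interfere. Instead we split the final state into a controlled number of pieces, each of which requires too much memory at one moment.

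### 3.1 Histories

Assume $p\ge2$ and $T<p^2$. Let $u_0=0$, let $u_1,\dots,u_p$ be uniformly random distinct nonzero words, and let $f$ vanish outside $u_0,\dots,u_{p-1}$. Let $P$ be the success probability on this input.

We put the algorithm in a normal form. Each round has $T$ ordinary *slots* for calls. An unused slot has a dummy argument, on which the call does nothing. A counter kept with the memory forces dummy arguments once $T$ slots have been used. Round $h$ ends with one more slot $t_h$, in which the printed word is copied to a fresh register and called. That register and the answer are discarded. There are $\nu=p(T+1)\le p^3$ slots in all. We retain discarded qubits in a space that is never touched again, so the operations between slots are fixed isometries.

Give the argument $u_i$ the *letter* $i$, and every other argument the letter $\perp$. A *history* is a sequence $\xi$ of $\nu$ letters with $\xi_{t_h}=h$ for all $h$. Let $\psi_\xi$ be the final vector obtained by projecting, in every slot $s$, on the letter $\xi_s$. It vanishes if more than $T$ ordinary slots have a letter other than $\perp$. For a function $F$ on histories, put

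$$\Psi(F)=\sum_\xi F(\xi)\psi_\xi.$$

The norm of $\Psi(F)$ is taken in mean square over the input, so that $P=\|\Psi(1)\|^2$.

A *product* is a function $\prod_sg_s(\xi_s)$ with all $|g_s|\le1$. The *weight* $\operatorname{wt}(F)$ is the least $\sum|c_j|$ over all expressions of $F$ as a linear combination of products with complex coefficients $c_j$. It is subadditive and submultiplicative.

A *tally* is a function $L=\sum_sL_s(\xi_s)$, with integer-valued $L_s$, such that $|L|\le p^6$. For instance, $X$ and $Y$ are tallies. A *test* is the indicator of $L<v$ or of $L\ge v$. Every character of $L$ modulo $2p^6+1$ is a product. The $j$th Fourier coefficient of an interval has modulus at most $1/(2|j|)$ for $0<|j|\le p^6$. Hence every test has weight at most

$$\lambda=2+6\ln p.$$

Let $B(t)$ be the set of $i\in[1,p]$ that occur from slot $t$ on, and do so before any occurrence of $i-1$ from that slot on. This is the notion of a stored value used in [Dwork2005]. We have $h\in B(t_h)$, and

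$$X(a,q,b)<q-a\ \text{ and }\ q\le h\le b\quad\Longrightarrow\quad B(t_h)\cap(a,q]\ne\emptyset.\tag{7}$$

Indeed, $q$ occurs in slot $t_q$. If the intersection were empty, then $q-1,\dots,a$ would all occur strictly between $t_h$ and $t_q$.

The next proof combines guessing the memory, as in [Borodin1982, Klauck2007], with a repeated hybrid argument in the manner of [Bennett1997].

**Lemma 5** *Let $t=t_h$ and $D=2^S(T+1)$, or let $t=1$ and $D=1$. Suppose that $\eta:=6p^7/\sqrt N\le1/2$. If $F$ vanishes whenever $|B(t)|\le r$, then*

$$\|\Psi(F)\|\le2\operatorname{wt}(F)\sqrt D\,\eta^{r+1}.$$

**proof** By Möbius inversion,

$$\mathbf 1[|B(t)|>r]=\sum_{|J|>r}c_J\,\mathbf 1[J\subseteq B(t)],\qquad|c_J|\le2^{|J|}.$$

Multiply $F$ by this identity and expand $F$ into products. For $|J|=c$, specify also the distinct slots $s_i\ge t$ at which the letters $i\in J$ first occur. There are at most $\nu^c$ choices. We are left with products $g$ such that, for each $i\in J$,

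$$g_{s_i}\text{ is supported on }i,\qquad g_s(i-1)=0\ \text{ for }t\le s<s_i.\tag{8}$$

It suffices to prove $\|\Psi(g)\|\le\sqrt D\,(2\nu/\sqrt{N-p})^c$. Indeed, $4p\nu^2/\sqrt{N-p}\le\eta$, so summing over $c>r$ then gives the lemma.

We may take each $g_{t_j}$ to be supported on $j$. Then $\Psi(g)$ results from running the algorithm with the call in slot $s$ replaced by a contraction $Q_s$, which also multiplies by the value of $g_s$ on the letter of the argument. At the cut before slot $t$, the memory has dimension at most $D$ and the state has norm at most $1$. Let $K$ be the operator applied from there on. By Cauchy-Schwarz,

$$\|\Psi(g)\|^2\le\sum_e\mathbb E\|Ke\|^2,$$

where $e$ runs over a fixed orthonormal basis of the memory.

Let $\Pi_i$ project on the argument $u_i$. For $A\subseteq J$, let $Q_s^A$ be $Q_s$ modified to act as the scalar $g_s(\perp)$ on the arguments $u_i$, $i\in A$. We expand $Ke$ slot by slot, starting with $A=J$. If $s=s_i$ for some $i\in A$, write $Q_s=Q_s\Pi_i$. Otherwise write

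$$Q_s=Q_s^A+\sum_{i\in A}(Q_s-Q_s^A)\Pi_i.$$

In a term that takes a factor $\Pi_i$, delete $i$ from $A$ before continuing. Each $i$ is deleted by slot $s_i$, so there are at most $\nu^c$ terms.

In a fixed term, no operator preceding the deletion of $i$ depends on $u_i$. As an argument, $u_i$ is treated like a word outside the sequence, and as an answer it is suppressed by (8). Condition on the words with index outside $J$ and on those already deleted. The vector $v$ just before the deletion of $i$ is then fixed, while $u_i$ is uniform on at least $N-p$ values. Hence $\mathbb E\|\Pi_iv\|^2\le\|v\|^2/(N-p)$.

The operator applied at a deletion has norm at most $2$, and all the others are contractions. Each term therefore has mean square norm at most $(4/(N-p))^c$, which gives the required bound. QED.

### 3.2 Optimal Time

For $r\ge0$ and $k\ge1$, put $R_{r,k}(n)=(k-1)(n+1)+1-\binom{r+k}{r+1}$. When $r\ge1$ and $k\ge2$, Pascal's rule gives

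$$R_{r,k}(b-a)=R_{r,k-1}(q-1-a)+(q-1-a)+R_{r-1,k}(b-q).\tag{9}$$

Let $E_{r,k}(a,b)$ be the test $Y(a,b)<R_{r,k}(b-a)$.

**Lemma 6** *We can write $E_{r,k}(a,b)=\sum_{a<h\le b}F_h$, where $F_h$ vanishes unless $|B(t_h)\cap(a,b]|>r$, and $\sum_h\operatorname{wt}(F_h)\le(4p\lambda^4)^{r+k}$.*

**proof** Write $E=E_{r,k}(a,b)$. If $k=1$ or $a=b$, then $R_{r,k}(b-a)\le0$ and $E=0$. If $r=0$ and $a<b$, take $F_b=E$. Otherwise we use induction on $r+k$.

Let $z_q$ be the test $X(a,q,b)<q-a$. Since $z_a=0$ and $z_b=1$, telescoping gives

$$1=\sum_{q=a+1}^bz_q(1-z_{q-1})-\sum_{q=a+2}^bz_{q-2}(1-z_{q-1}).$$

Let $Z$ be the term of index $q$ in either sum. Where $Z=1$, we have $X(a,q-1,b)\ge q-1-a$. By (7), we also have $B(t_h)\cap(a,q]\ne\emptyset$ for every $h\in[q,b]$.

Put $E'=E_{r,k-1}(a,q-1)$ and $E''=E_{r-1,k}(q,b)$. By (4) and (9), $EZ=1$ forces $E'=1$ or $E''=1$. Thus

$$EZ=EZE'+EZ(1-E')E''.$$

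Expand by induction the factor $E'$ of the first term and the factor $E''$ of the second. The pieces from $E'$ already have the required property. Those from $E''$ supply at least $r$ elements of $B(t_h)$ in $(q,b]$, and $Z$ supplies one more in $(a,q]$.

There are at most $4p$ terms to expand, and each carries at most four further tests. This gives the bound on the weight. QED.

**Theorem 3** *There is an absolute constant $C$ with the following property. Let $p\ge2$ and $r\ge1$, and let $k$ be as in (1). If*

$$rw\le S\le(r+1)w-C(r+k)\ell,$$

*then the least time of an inversion with space $S$, randomized or quantum, is exactly $T(r,p)$.*

**proof** We show that, for an absolute constant $C_0$ and all $r,k\ge1$,

$$T<k(p+1)-\binom{r+k}{r+1}\quad\Longrightarrow\quad P\le p^{C_0}2^{-w}+p^{C_0(r+k)}2^{S-(r+1)w}.\tag{10}$$

We may assume $\eta\le1/2$, since otherwise the first term exceeds $1$ for a suitable $C_0$.

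Let $U$ be the test that fewer than $p$ slots of round $p$ have a letter in $[0,p)$. Where $U=1$, the set $B(1)$ is nonempty, by the argument for (7). Where $U=0$ and $\psi_\xi\ne0$, we have $Y(0,p)\le T-p<R_{r,k}(p)$. Hence

$$\Psi(1)=\Psi(U)+\Psi\big((1-U)E_{r,k}(0,p)\big).$$

Lemmas 5 and 6 give

$$\sqrt P\le2\lambda\eta+2\lambda(4p\lambda^4)^{r+k}\sqrt{2^S(T+1)}\;\eta^{r+1},$$

which proves (10).

Take $C=C_0+2$. The hypothesis implies $w\ge C(r+k)\ell$. If $T<T(r,p)$, both terms in (10) are at most $1/4$, so $P<2/3$. The straight-line program of [Grimm1996] attains $T(r,p)$. QED.

### 3.3 A Sharp Lower Bound on the Space-Time Product

The loss in (10) grows with $k$. When space is small we need an estimate without this dependence.

**Lemma 7** *Suppose that $\eta\le1/2$, $r\ge1$, $M\ge2$ is even, $M^{4r}\le p$, and $W<rM/8$. Then*

$$P\le p^{O(r+\log\ell)}\,2^{S-(r+1)w}.$$

**proof** Let $p'\ge p/2$ be the largest multiple of $M^{4r}$ not exceeding $p$. For $0\le h<p'$, put $a_j=M^j\lfloor h/M^j\rfloor$ and

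$$G(h)=\sum_{j<4r}M^{-j}X(a_{j+1},a_j,a_j+M^j).$$

In $\sum_hG(h)$, a call can contribute only at the highest base-$M$ digit where its index and its round differ, and it then contributes $1$. Hence $\sum_hG(h)\le Y(0,p)$.

Let $\mathcal H$ be the set of $h<p'$ such that at least $2r$ of the last $4r$ digits are at least $M/2$. By symmetry $|\mathcal H|\ge p/4$. Halve $\mathcal H$ repeatedly in a fixed way, keeping the half on which $G$ has the smaller mean, or the first half in a tie. Once denominators are cleared, each comparison is a test. At most $\lceil\ell\rceil$ comparisons select a single element.

Let $F_h$ indicate that $h$ is selected and that $Y(0,p)\le T$. Then $\Psi(1)=\sum_h\Psi(F_h)$, and

$$\sum_h\operatorname{wt}(F_h)\le p\lambda^{\ell+2}=p^{O(\log\ell)}.$$

Where $F_h=1$ we have $G(h)\le4W<rM/2$, so fewer than $r$ terms of $G(h)$ reach $M/2$. For more than $r$ values of $j$, therefore,

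$$X(a_{j+1},a_j,a_j+M^j)<M^{j+1}/2\le a_j-a_{j+1}.$$

The intervals $(a_{j+1},a_j]$ are disjoint, so (7) gives $|B(t_h)|>r$. Lemma 5 concludes. QED.

**Theorem 4** *If $p\to\infty$ and $w/\ell\to\infty$, the minimum of $ST$ over all quantum inversions is asymptotic to $\frac14wp\ell^2$. If instead $\ell/w\to\gamma>0$, it is at most $(\kappa(\gamma)+o(1))wp\ell^2$, with $\kappa(\gamma)<1/4$.*

**proof** Theorem 2 gives both upper bounds. Let $w/\ell\to\infty$, and suppose that $\rho W\le(1-\delta)\ell^2/4$ along a subsequence, for a fixed $\delta>0$. Applying (10) with $k=1$ and $r\to\infty$ shows that $W\ge1$. So $\rho$ and $W$ are at most $\ell^2$. We show that $P\to0$, which contradicts $P\ge2/3$.

Suppose first that $\rho\ge\ell/256$. Take $r=\lceil(1+\delta)\rho\rceil$ and $k=\lfloor W\rfloor+2$, so that $r+k=O(\rho)$. For large $p$ we have $\binom{r+k}{r+1}\le p$:

- If $W\ge\sqrt\ell$, then $(r+1)(k-1)\le\ell^2/4$, and (2) applies.
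- If $W<\sqrt\ell$, the binomial coefficient is at most $(r+k)^{k-1}=2^{o(\ell)}$.

Since $T<(k-1)p$, the hypothesis of (10) holds. It gives $P\le o(1)+2^{O(\rho\ell)-\delta\rho w}=o(1)$.

Suppose now that $\rho<\ell/256$. Take $r=\lceil2\rho+\log\ell\rceil$, and let $M$ be the least even integer greater than $8W/r$. Then $M\le2(\ell/\rho)^2$, and

$$4r\log M\le8\rho\big(1+2\log(\ell/\rho)\big)+O(\log^2\ell)\le\tfrac{17}{32}\ell+O(\log^2\ell).$$

Thus $M^{4r}\le p$ for large $p$, and Lemma 7 gives $P\le2^{O(r\ell)-rw/2}=o(1)$. QED.

## 4 Future Work

For $\gamma>0$ we have determined the constant only for randomized algorithms. Lemma 5 loses $O(\log p)$ bits per stored value, which is too much to decide whether quantum algorithms can go below $\kappa(\gamma)$.

The algorithm of Lemma 1 uses random marks. We do not know whether a deterministic algorithm can reach $\kappa(\gamma)$ on every input.

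Finally, Theorem 1 concerns space of order $w\log p$, where the product is smallest. When both $S$ and $w$ are of order $\log p$, our results do not determine the exponent of the optimal time.

## References

[Alwen2015] J. Alwen and V. Serbinenko, *High parallel complexity graphs and memory-hard functions*, STOC 2015.

[Bennett1997] C. H. Bennett, E. Bernstein, G. Brassard, and U. Vazirani, *Strengths and weaknesses of quantum computing*, SIAM J. Comput., 26 (1997).

[Blocki2021] J. Blocki, S. Lee, and S. Zhou, *On the security of proofs of sequential work in a post-quantum world*, ITC 2021.

[Blocki2022] J. Blocki, B. Holman, and S. Lee, *The parallel reversible pebbling game: Analyzing the post-quantum security of iMHFs*, TCC 2022.

[Borodin1982] A. Borodin and S. Cook, *A time-space tradeoff for sorting on a general sequential model of computation*, SIAM J. Comput., 11 (1982).

[Chung2021] K.-M. Chung, S. Fehr, Y.-H. Huang, and T.-N. Liao, *On the compressed-oracle technique, and post-quantum security of proofs of sequential work*, Eurocrypt 2021.

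[Coppersmith2002] D. Coppersmith and M. Jakobsson, *Almost optimal hash sequence traversal*, Financial Cryptography 2002.

[Denning1982] D. E. Denning, *Cryptography and Data Security*, Addison-Wesley, 1982.

[Dwork2005] C. Dwork, M. Naor, and H. Wee, *Pebbling and proofs of work*, Crypto 2005.

[Dziembowski2011] S. Dziembowski, T. Kazana, and D. Wichs, *One-time computable self-erasing functions*, TCC 2011.

[Griewank1992] A. Griewank, *Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation*, Optimization Methods and Software, 1 (1992), pp. 35–54.

[Grimm1996] J. Grimm, L. Pottier, and N. Rostaing-Schmidt, *Optimal time and minimum space-time product for reversing a certain class of programs*, INRIA Research Report 2794, 1996.

[Klauck2007] H. Klauck, R. Špalek, and R. de Wolf, *Quantum and classical strong direct product theorems and optimal time-space tradeoffs*, SIAM J. Comput., 36 (2007).

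[Lin1991] J. Lin, *Divergence measures based on the Shannon entropy*, IEEE Trans. Inform. Theory, 37 (1991).

[Schoenmakers2016] B. Schoenmakers, *Explicit optimal binary pebbling for one-way hash chain reversal*, Financial Cryptography 2016.

[Shannon1948] C. E. Shannon, *A mathematical theory of communication*, Bell System Technical Journal, 27 (1948).
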